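# The noise threshold of landmark diffusion: fewer landmarks can be more robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roseland embeds $n$ points by diffusing through $m=n^\beta$ landmarks. The exponent $\beta$ is usually set by the computational budget. We ask which $\beta$ makes the algorithm most robust to high dimensional noise. To answer this, we find the exact noise threshold of Roseland with the Gaussian kernel for every $\beta\in(0,1]$, allowing colored and non-Gaussian noise. For white noise of variance $\sigma^2$ in $\mathbb R^q$ and bandwidth $1/\log n\ll\epsilon\le1$, the threshold is at $\sigma^2\asymp\epsilon\sqrt{(\log n)/q}$. This is a factor $\log n$ beyond the range where all affinities are accurate. Below the threshold the spectrum and the embedding are recovered, and above it polynomially many spurious eigenvalues approach $1$. The threshold is not monotone in $\beta$. For noise of constant length, or for spherical data rescaled to a common length, the most robust choice is $m=n^{1/3}$, which tolerates 39% more noise variance than $m=n$. We also show that, for $\beta<1$, balancing the affinity matrix multiplies the tolerance to Gaussian noise by at least $1+\sqrt2$.

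*Keywords:* Graph Laplacian, Landmark, Roseland, Robustness, Phase transition, Random energy model.

## 1. Introduction

Spectral embeddings such as the diffusion map [CL] are computed from pairwise affinities. Large datasets cause two difficulties for them: there are too many pairs, and in high dimension every measured distance is noisy. Roseland, analyzed by Shen and Wu [SW], is designed for both. It compares each of the $n$ data points with only $m=n^\beta$ landmarks, and it diffuses between data points by way of the landmarks.

The two aims meet in the choice of $\beta$. A larger landmark set costs more and averages over more noise, so one expects it to be safer. This suggests a question that appears not to have been raised: *with how many landmarks does Roseland tolerate the most noise?* Error bounds alone cannot answer it. We need the exact point of failure for each $\beta$.

### 1.1. Related work – scalability

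The rates in [SW] improve with $\beta$, while the cost of the singular value decomposition is $O(n^{1+2\beta})$. Landmark diffusion has since been adapted to alternating diffusion [YWTT], vector diffusion maps [YWWT], and data arriving in batches [Sc]. In this literature the reason to keep $m$ small is computational. Bi-stochastic kernels built from a reference set go back to [CH].

### 1.2. Related work – robustness

El Karoui [E] and El Karoui and Wu [EW] showed that high dimensional noise changes squared distances by nearly a constant. The robustness proof in [SW] follows this approach. Doubly stochastic scaling also removes unequal noise lengths [LCK, LC, ChL], and [LKM] treats the rectangular case. These works allow heteroskedastic noise, which we do not.

All of these arguments control the affinities one by one. For white noise of variance $\sigma^2$ in $\mathbb R^q$ and bandwidth $\epsilon$, this requires
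$$\sigma^2\sqrt q\ll \epsilon/\sqrt{\log n}.\tag{1}$$
Other work treats much larger bandwidths [DW] or denoises by projection first [HDK]. We know of no sharp threshold for a local kernel embedding beyond (1).

Past (1), the degrees are sums of random exponentials, as in Derrida's random energy model [D, BBM]. Our method of counting exponents comes from that subject, including its nonhierarchical version [BK]. The model has been applied to kernel density estimation [BM], to softmax attention [GG], and to associative memories [LM], where the thresholds for typical and for all patterns differ. Reversible chains with independent heavy-tailed weights are studied in [BCC].

### 1.3. Our contribution

We locate the threshold of Roseland, with its constant, at
$$\sigma^2\sqrt q\asymp\epsilon\sqrt{\log n}.$$
Thus a larger sample permits more noise, whereas (1) permits less.

There are three ways to fail. The first is cured by adding landmarks, but the other two can be caused by adding them. Their competition determines the most robust $\beta$. Finally, we prove that balancing the affinity matrix removes the last two.

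### 1.4. Organization of the paper

Section 2 recalls the algorithm. Section 3 states the main theorems, and Section 4 applies them to the choice of $\beta$. Section 5 discusses their scope. Proofs are in the appendices.

## 2. Summary of the Roseland algorithm

### 2.1. The algorithm

Let $K_\epsilon(x,y)=e^{-\|x-y\|^2/\epsilon}$. From observed data $\tilde x_1,\dots,\tilde x_n$ and landmarks $\tilde y_1,\dots,\tilde y_m$, form
$$W_{ik}=K_\epsilon(\tilde x_i,\tilde y_k),\qquad D=\operatorname{diag}(WW^\top\mathbf 1),\qquad N=D^{-1/2}W,\qquad A=D^{-1}WW^\top .$$
The Markov matrix $A$ has stationary law $\pi_i=D_{ii}/\operatorname{tr}D$. Its eigenvalues $1=\tilde\lambda_1\ge\tilde\lambda_2\ge\cdots$ are the squared singular values of $N$, followed by zeros. The embedding uses the leading right eigenvectors $f_j$, which we normalize by $\|f_j\|_\pi^2:=\sum_i\pi_if_j(i)^2=1$.

From $i$, the walk takes the path $i\to k\to j$ with probability proportional to $W_{ik}W_{jk}$. The probability of returning at once to a data point is $A_{ii}=(NN^\top)_{ii}$. For a landmark it is $(N^\top N)_{kk}$.

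### 2.2. The clean operator

If the clean data and landmarks have laws $\mu$ and $\nu$, the population version of $A$ is
$$Tg(x)=\frac1{d_\epsilon(x)}\int K_\epsilon(x,y)\,Sg(y)\,\nu(dy),\qquad Sg(y)=\int K_\epsilon(x,y)g(x)\,\mu(dx),$$
where $d_\epsilon$ is defined by $T1=1$. This is the operator $T_{\mathrm{ref},\epsilon}$ of [SW]. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$. Normalize its eigenfunctions $\phi_j$ in $L^2$ of the probability measure proportional to $d_\epsilon\mu$.

## 3. Noise analysis of Roseland under the manifold setup

### 3.1. Manifold and noise model

Write $L=\log n$. An event holds *with high probability* (whp) if its probability tends to one. The letter $\delta$ denotes a positive constant that may change from line to line.

**Assumption 1 (Manifold model).** A fixed compact submanifold $M$ of a Euclidean space is placed in $\mathbb R^q$, $q=q(n)$, by a linear isometry. The points $x_i\sim\mu$ and $y_k\sim\nu$ are independent, where $\mu,\nu$ have positive densities on $M$. We take $m=\lfloor n^\beta\rfloor$ with $0<\beta\le1$, and $\epsilon\le1$ with $\epsilon L\to\infty$.

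In particular, $n^{-o(1)}\le K_\epsilon\le1$ on $M\times M$.

**Assumption 2 (Noise model).** We observe $\tilde x_i=x_i+\xi_i$ and $\tilde y_k=y_k+\eta_k$. The noises are copies of centered vectors $\xi,\eta$ with covariances $\Sigma,\bar\Sigma$, independent of each other and of the clean points. In a common orthonormal basis their coordinates are independent, with sub-Gaussian norms at most a constant times their standard deviations. For some $\delta_0>0$,
$$\operatorname{tr}\Sigma^3+\operatorname{tr}\bar\Sigma^3\le n^{-\delta_0}.\tag{2}$$
Finally, the nonnegative numbers given by
$$a_n^2=\frac{\operatorname{Var}\|\xi\|^2}{2\epsilon^2L},\qquad b_n^2=\frac{2\operatorname{Var}\|\eta\|^2}{\epsilon^2L},\qquad c_n^2=\frac{2\operatorname{tr}(\Sigma\bar\Sigma)}{\epsilon^2L}$$
have finite limits $a,b,c$.

For white noise near the threshold, (2) asks only that $q$ be at least a positive power of $n$.

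**Definition.** Roseland is *faithful* if the following hold whp.

1. $\sup_j|\tilde\lambda_j-\lambda_j|\le n^{-\delta}$.
2. For each fixed $j$ such that $\lambda_j$ is simple and at distance $n^{-o(1)}$ from the rest of the spectrum, a choice of sign gives $\frac1n\sum_i|f_j(i)-\phi_j(x_i)|^2\le n^{-\delta}$.

Roseland is *shattered* if whp at least $n^\delta$ of the $\tilde\lambda_j$ exceed $1-n^{-\delta}$.

The two properties exclude each other, because Doeblin's bound gives $1-\lambda_2\ge n^{-o(1)}$.

### 3.2. The threshold

Define
$$\ell_1=2au+2cw-(1+a^2+c^2),\qquad \ell_2=2bv+2cw-(\beta+b^2+c^2)$$
as functions on
$$\mathcal R=\{(u,v,w):\ u^2\le1,\ v^2\le\beta,\ u^2+v^2+w^2\le1+\beta\}.$$
Consider the conditions
$$b+c<\sqrt\beta,\tag{C1}$$
$$2c^2<(1-a)_+^2+\big(\sqrt{b^2+4c^2}-\sqrt\beta\big)_+^2,\tag{C2}$$
$$\max_{\mathcal R}\min(\ell_1,\ell_1+\ell_2)<0.\tag{C3}$$
Assumptions 1 and 2 are in force from now on.

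**Theorem 1 (Recovery).** *If (C1), (C2) and (C3) hold, then Roseland is faithful.*

**Theorem 2 (Shattering).** *If $c>0$ and at least one of these inequalities is strictly reversed, then Roseland is shattered.*

The proofs are in Appendices B and C.

**Remark 1.** Since $n^{-\delta}=o(\epsilon)$, a faithful Roseland inherits the limits of the eigenvalues $(1-\lambda_j)/\epsilon$ and of the separated eigenfunctions as $\epsilon\to0$. This includes the Laplace–Beltrami limit in [SW]. The simulations in [SW] use noise covariance $q^{-1/2}I$, which violates (1) for every $\epsilon\le1$. Theorem 1 covers this noise when $q\ge n^\delta$ and $\epsilon\sqrt L\to\infty$.

**Remark 2 (Rescaled observations).** Suppose that $M$ lies in the unit sphere. Before forming $W$, rescale each data point to the root mean square length of the data, and do the same for the landmarks. Then Theorems 1 and 2 and Corollary 1 below hold with $a=b=0$, for every noise law in Assumption 2. This follows from Lemma 2.

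### 3.3. Idea of the analysis

This subsection is informal. Noise multiplies $W_{ik}$ by three nearly log-normal factors, belonging to the data point, the landmark and the pair. Each has the size of a power of $n$. The set $\mathcal R$ lists the standardized exponents that occur among the $nm$ pairs. Relative to an average degree, the share of $i$ in the exit from $k$ is $n^{\ell_1}$, and the share of $k$ in the exit from $i$ is $n^{\ell_2}$.

The walk can be trapped in three ways.

* If (C1) fails, a landmark sends the walk to data points that almost all send it back.
* If (C2) fails, a data point sends the walk to landmarks that almost all send it back.
* If (C3) fails, one data point and one landmark have such well aligned noise that they trap each other.

Additional landmarks compete with a trap of the first kind, but they also create more opportunities for the other two. When there is no trap, the rows and columns of $N$ have small norms, and matrix concentration removes the noise.

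### 3.4. Removing two of the traps

Scale the rows and columns of $W$ to obtain the unique matrix $\Omega$ with row sums $1$ and column sums $n/m$ [Si]. Up to a constant, this is the transport plan used in [LKM]. *Balanced landmark diffusion* uses $\frac mn\Omega\Omega^\top$ in place of $A$.

For its clean operator, scale $K_\epsilon$ by a function of $x$ and a function of $y$ to obtain a kernel $\kappa$ with $\int\kappa(x,y)\mu(dx)=\int\kappa(x,y)\nu(dy)=1$. Such a scaling exists for a continuous positive kernel on a compact space [N]. Replace $T$ by the operator on $L^2(\mu)$ with kernel $\int\kappa(x,y)\kappa(x',y)\nu(dy)$. Faithfulness is defined as before, with stationary laws $\pi_i=1/n$ and $\mu$.

**Theorem 3 (Balancing).** *If $\beta<1$ and $c<\sqrt\beta$, then balanced landmark diffusion is faithful, whatever $a$ and $b$ are.*

The proof is in Appendix D.

## 4. The most robust number of landmarks

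The results of this section are proved in Appendix E.

### 4.1. Noise of constant length

The case $a=b=0$ includes random sign noise. By Remark 2, it also includes Gaussian noise on spherical data after rescaling.

**Corollary 1.** *Let $a=b=0$, and put*
$$c_*(\beta)=\min\big\{\sqrt\beta,\ \sqrt{1+\beta}-\sqrt\beta\big\},\qquad c_\infty(\beta)=\sqrt{1+\beta}-1 .$$

1. *Roseland is faithful if $c<c_*(\beta)$ and shattered if $c>c_*(\beta)$. The unique maximum of $c_*$ is $c_*(1/3)=1/\sqrt3$.*
2. *Let $j$ be as in the definition of faithfulness. If $c<c_\infty(\beta)$, then whp $\max_i|f_j(i)-\phi_j(x_i)|\le n^{-\delta}$. If $c_\infty(\beta)<c<c_*(\beta)$, then whp this maximum is at least $\frac12\lambda_j(\operatorname{Var}_\mu\phi_j)^{1/2}-o(1)$.*

For $\sqrt2-1<c<1/\sqrt3$, Roseland is therefore faithful with $n^{1/3}$ landmarks and shattered with $n$ landmarks, at the same noise level and bandwidth. If every single point must be placed correctly, the relevant threshold is $c_\infty$, and that one does increase with $\beta$.

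### 4.2. Gaussian noise

**Corollary 2.** *Let the noises be Gaussian with $\bar\Sigma=\Sigma$, and put $\theta=\lim\|\Sigma\|_F/(\epsilon\sqrt L)$. Roseland is faithful if $\theta<\theta_*(\beta)$ and shattered if $\theta>\theta_*(\beta)$, where*
$$\theta_*(\beta)^2=\begin{cases}\beta/(2+\sqrt2)^2,&\beta\le\beta_0,\\[2pt] \big(22+16\beta-\sqrt{14(76\beta-4-\beta^2)}\big)/90,&\beta\ge\beta_0.\end{cases}$$
*Here $\beta_0\approx0.859$ is the point of $[2/3,1]$ where the two expressions agree. It is the unique maximizer, and $\theta_*(\beta_0)\approx0.271$.*

The decline after $\beta_0$ is slight, about 1%. The following table compares the results in the common unit $c$, which equals $\sqrt2\,\theta$ here.

| $\beta$ | $0.1$ | $1/3$ | $1/2$ | $\beta_0$ | $1$ |
|---|---|---|---|---|---|
| Roseland, Gaussian noise | 0.131 | 0.239 | 0.293 | **0.384** | 0.379 |
| Roseland, $a=b=0$ | 0.316 | **0.577** | 0.518 | 0.437 | 0.414 |
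| Balanced (sufficient level) | 0.316 | 0.577 | 0.707 | 0.927 | – |

### 4.3. Clean landmarks

Shen and Wu suggest collecting the landmarks with better equipment. Even perfect landmarks improve the best threshold of Corollary 2 only by a factor of about $3.7$.

**Corollary 3.** *Let $\xi$ be white Gaussian noise, let $\eta=0$, and let $\epsilon$ be fixed. For every $\beta$, Roseland is faithful if $\theta<1$. If $\theta>1$, then $\liminf\mathbb P(\tilde\lambda_2<\lambda_2/2)>0$.*

## 5. Discussion and conclusion

Up to a point, scalability and robustness do not conflict: discarding landmarks can make Roseland both faster and more robust. The mechanism is that fewer comparisons give the noise fewer chances to produce a false match.

For $c>0$, Theorems 1 and 2 leave only equality cases undecided. We do not prove a converse to Theorem 3, and we do not treat polynomially small bandwidths. The thresholds describe the algorithms and are not information-theoretic limits. For example, a preliminary projection can tolerate more noise when $M$ spans few dimensions. Finally, the results are asymptotic in $\log n$. We report no simulations, and the transitions may be broad at practical sample sizes.

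## Appendix A. Technical background for the proof

Inequalities between random quantities hold whp, simultaneously in their free indices, unless stated otherwise. A bound by $n^{o(1)}$ means a bound by $n^\omega$ for every fixed $\omega>0$. *Overwhelming probability* means probability $1-O(n^{-J})$ for every fixed $J$.

### A.1. Exponential moments

Put
$$U_i=-\frac{\|\xi_i\|^2-\operatorname{tr}\Sigma}{\epsilon},\qquad V_k=-\frac{2(\|\eta_k\|^2-\operatorname{tr}\bar\Sigma)}{\epsilon},\qquad Z_{ik}=\frac{2\langle\xi_i,\eta_k\rangle}{\epsilon}.$$
These variables are centered and pairwise uncorrelated, with variances $2a_n^2L$, $2b_n^2L$ and $2c_n^2L$. They are not independent in general.

**Lemma 1.** *Let $X$ be a linear combination of a fixed number of these variables, with fixed coefficients. Then*
$$\mathbb Ee^X=(1+O(n^{-\delta}))\,e^{\operatorname{Var}X/2}.$$
*If $X$ contains no $V_k$, the same expression equals $\mathbb E[e^X\mid(\eta_k)_k]$ with overwhelming probability. If $X$ contains no $U_i$, the same holds for $\mathbb E[e^X\mid(\xi_i)_i]$.*

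*Proof.* Let $h_r=(\Sigma_{rr}+\bar\Sigma_{rr})/\epsilon$. By (2), $\sum_rh_r^3\le n^{-\delta}$. Splitting by coordinates gives $X=\sum_rX_r$, where the $X_r$ are independent and centered, with sub-exponential norms $O(h_r)$. Hence $\log\mathbb Ee^{X_r}=\frac12\mathbb EX_r^2+O(h_r^3)$, which proves the first claim.

Suppose that $X$ contains no $V_k$, and condition on the $\eta_k$. The $X_r$ remain independent and centered. Their sub-exponential norms are $O(h_r')$, where $h'_r=h_r+\sum_k\eta_k(r)^2/\epsilon$ and the sum is over the landmarks occurring in $X$. For fixed $p\ge2$, Minkowski's inequality gives $\|\sum_rh_r'^3\|_{L^p}\le C_p\sum_rh_r^3$.

The conditional variance of $X$ has mean $\operatorname{Var}X$ and is a sum of independent terms with $L^p$ norms $O(h_r^2)$. By the Marcinkiewicz–Zygmund inequality, its fluctuation has $L^p$ norm at most $C_p(\sum_rh_r^4)^{1/2}$. Both bounds are $O(n^{-\delta})$ with $\delta$ independent of $p$. Markov's inequality with large $p$ proves the second claim. The third is symmetric. ∎

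Define the weights and shares
$$\alpha_i=\frac{e^{U_i}}{\mathbb Ee^{U_i}},\quad \gamma_k=\frac{e^{V_k}}{\mathbb Ee^{V_k}},\quad G_{ik}=\frac{e^{Z_{ik}}}{\mathbb Ee^{Z_{ik}}},\qquad P_{ik}=\frac{\alpha_iG_{ik}}n,\quad Q_{ik}=\frac{\gamma_kG_{ik}}m .$$
Lemma 1 gives
$$\mathbb E[\alpha_i^r\gamma_k^sG_{ik}^t]=(1+O(n^{-\delta}))\,n^{a_n^2r(r-1)+b_n^2s(s-1)+c_n^2t(t-1)}.\tag{A.1}$$
The corresponding formulas hold for longer products and for the conditional expectations in the lemma. In particular, a product of distinct weights has mean $1+O(n^{-\delta})$.

### A.2. Levels

Define the *levels* $u_i=U_i/(2aL)$, $v_k=V_k/(2bL)$ and $w_{ik}=Z_{ik}/(2cL)$. If one of $a,b,c$ is zero, take the corresponding levels to be auxiliary independent $N(0,1/(2L))$ variables. In that case the original variables are uniformly $o(L)$, by Lemma 1 and Chernoff's bound. In every case,
$$\alpha_i=n^{2au_i-a^2+o(1)},\qquad\gamma_k=n^{2bv_k-b^2+o(1)},\qquad G_{ik}=n^{2cw_{ik}-c^2+o(1)}.\tag{A.2}$$
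Thus $P_{ik}=n^{\ell_1+o(1)}$ and $Q_{ik}=n^{\ell_2+o(1)}$, with $\ell_1,\ell_2$ evaluated at $(u_i,v_k,w_{ik})$.

A vector $\zeta$ of a fixed number of distinct levels satisfies $\mathbb Ee^{2L\,t\cdot\zeta}=n^{|t|^2+o(1)}$ for all $t$. By the Gärtner–Ellis theorem [DZ, Theorem 2.3.6], for every closed set $F$,
$$\mathbb P(\zeta\in F)\le n^{-\inf_{z\in F}|z|^2+o(1)},\tag{A.3}$$
with equality when $F$ is a box with nonempty interior.

Union bounds now show that every triple $(u_i,v_k,w_{ik})$ lies within $o(1)$ of $\mathcal R$. In particular, all levels lie in $[-2,2]$, and
$$n^{-C}\le\alpha_i/n\le n^{-(1-a)^2+o(1)},\qquad \gamma_k/m\le n^{-(\sqrt\beta-b)^2+o(1)}.\tag{A.4}$$

### A.3. Factorization of the affinities

**Lemma 2.** *There is a scalar $C_n>0$ such that*
$$W_{ik}=C_n\,K_\epsilon(x_i,y_k)\,\alpha_i\gamma_k^{1/2}G_{ik}\,(1+O(n^{-\delta})).$$
*For the rescaled observations of Remark 2, this holds with $\alpha_i=\gamma_k=1$.*

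*Proof.* Expand the squared distance. The only term not accounted for is $2\langle x_i-y_k,\xi_i-\eta_k\rangle/\epsilon$. By (2) its sub-Gaussian norm is $O(n^{-\delta})$, so a union bound applies.

If $M$ lies in the unit sphere, Bernstein's inequality gives
$$\big|\|\tilde x_i\|^2-1-\operatorname{tr}\Sigma\big|\le CL(\|\Sigma\|^{1/2}+\|\Sigma\|_F)\le n^{-\delta}(1+\operatorname{tr}\Sigma).$$
The landmarks satisfy the analogous bound. So rescaling multiplies each vector by $1+O(n^{-\delta})$. Since $\langle\tilde x_i,\tilde y_k\rangle/\epsilon=O(L)$, the new affinity is a common scalar times $\exp(2\langle x_i,y_k\rangle/\epsilon+Z_{ik}+O(n^{-\delta}))$. On the sphere, $e^{2\langle x,y\rangle/\epsilon}$ is proportional to $K_\epsilon(x,y)$. ∎

The proofs of Theorems 1–3 and Corollary 1 use $W$ only through this factorization. Setting $U_i=V_k=0$ in them therefore gives Remark 2.

The factor $1+O(n^{-\delta})$ changes the entries of $A$, $N$ and $\pi$ by relative errors $O(n^{-\delta})$. Since $N$ is nonnegative and has norm one, it changes $N$ by $O(n^{-\delta})$ in norm. It affects none of the estimates below, and we omit it.

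### A.4. Two concentration inequalities

**Lemma 3.** *Let $X_1,\dots,X_J\ge0$ be i.i.d. with $\mathbb EX_1^{1+t}\le J^tn^{-4\tau}$, where $0<t\le1$ and $\tau>0$. Their average $\bar X$ satisfies*
$$\mathbb P(\bar X<\mathbb EX_1-n^{-\tau})\le e^{1-n^\tau}.$$

*Proof.* For $x\ge0$ we have $e^{-x}\le1-x+x^{1+t}$. With $s=n^{2\tau}$, this gives $\mathbb Ee^{-s\bar X}\le e^{1-s\mathbb EX_1}$. Apply Markov's inequality. ∎

We also use the matrix Chernoff inequality [T, Theorem 5.1.1]. If $Y_i$ are independent positive semidefinite $m\times m$ matrices with $\|Y_i\|\le R$, then
$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\Big\|\sum_i\mathbb EY_i\Big\|+R\log m.\tag{A.5}$$

Finally, put $\rho_1=\sqrt{a^2+c^2}$, $\rho_2=\sqrt{b^2+c^2}$, $\rho_3=\sqrt{b^2+4c^2}$, and
$$\Lambda_s(\rho)=\max_{0\le z\le\sqrt s}(2\rho z+s-z^2)=s+\rho^2-(\rho-\sqrt s)_+^2 .$$

## Appendix B. Proof of Theorem 1 – recovery

Condition (C1) gives $(\rho_3-\sqrt\beta)_+\le c$, so (C2) implies $a+c<1$. Under the hypotheses of the theorem we therefore have $\rho_1<1$ and $\rho_2<\sqrt\beta$.

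### B.1. Degrees and return probabilities

For a function $g$ on $M$, set
$$s_k[g]=\sum_jP_{jk}K_\epsilon(x_j,y_k)g(x_j),\qquad d_i[g]=\sum_kQ_{ik}K_\epsilon(x_i,y_k)s_k[g],$$
and write $s_k=s_k[1]$ and $d_i=d_i[1]$. Then
$$(Ag)_i=\frac{d_i[g]}{d_i},\qquad \pi_i\propto\alpha_id_i,\qquad N_{ik}=\frac{\sqrt{P_{ik}Q_{ik}}\,K_\epsilon(x_i,y_k)}{\sqrt{d_i}}.$$
Let $d_i'[g]$ be $d_i[g]$ without the terms $j=i$. Also let $\bar d_i=\frac1{nm}\sum_k\sum_{j\ne i}\gamma_kG_{ik}G_{jk}$.

**Lemma 4.** *Let $g:M\to[0,1]$ be deterministic. If $\rho_1<1$, then $s_k[g]\ge Sg(y_k)-n^{-\delta}$. If also $\rho_2<\sqrt\beta$, then $d_i'[g]\ge(d_\epsilon Tg)(x_i)-n^{-\delta}$, and*
$$\mathbb E\,(1+\alpha_i)\big|d_i'[g]-(d_\epsilon Tg)(x_i)\big|+\mathbb E\,\alpha_i|\bar d_i-1|\le n^{-\delta}.$$

*Proof.* Condition on landmark $k$. The variables $\alpha_jG_{jk}K_\epsilon(x_j,y_k)g(x_j)$ are i.i.d. By (A.1), their mean is $Sg(y_k)+O(n^{-\delta})$ and their moment of order $1+t$ is at most $n^{\rho_1^2t(1+t)+o(1)}$. Lemma 3 applies for small $t$. It gives the first bound with overwhelming probability, even when any one index $j=i$ is omitted.

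Insert the lower bound $(Sg(y_k)-n^{-\delta})_+$ into the sum over $k$. Then condition on data point $i$ and apply Lemma 3 again. This gives the second bound with overwhelming probability.

Let $Y=d_i'[g]-(d_\epsilon Tg)(x_i)$. By (A.1), $\mathbb E(1+\alpha_i)Y=O(n^{-\delta})$. Moreover, $Y\ge-1$ always, $Y\ge-n^{-\delta}$ with overwhelming probability, and $\mathbb E\alpha_i^2\le n^C$. The identity $|Y|=Y+2Y_-$ gives the claim for $Y$. For $\bar d_i$, replace $K_\epsilon$, $g$ and the inner weights $\alpha_j$ by $1$ in the same argument. ∎

**Lemma 5.** *Under (C1)–(C3), $\max_i\sum_kP_{ik}\min(Q_{ik},1)\le n^{-\delta}$.*

*Proof.* Cover $[-2,2]^2$ by squares of side $\omega$. For a square centered at $(v,w)$, let $X_i$ count the $k$ with $(v_k,w_{ik})$ in that square. For each fixed $J$, (A.3) gives
$$\mathbb EX_i^J\le n^{J[(\beta-v^2-w^2)_++O(\omega)]}.$$
Taking $J>2/\omega$, we obtain $\max_iX_i\le n^{(\beta-v^2-w^2)_++O(\omega)}$. The exponent of the sum in the lemma is thus at most
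$$\max_{\mathcal R}\big[\min(\ell_1,\ell_1+\ell_2)+(\beta-v^2-w^2)_+\big]+O(\omega).$$
Where $v^2+w^2\ge\beta$, the bracket is negative by (C3). Elsewhere it is at most
$$2a+\Lambda_\beta(\rho_3)-(1+\beta+\rho_1^2+\rho_2^2)=2c^2-(1-a)^2-(\rho_3-\sqrt\beta)_+^2,\tag{B.1}$$
which is negative by (C2). Choose $\omega$ small. ∎

### B.2. Comparison with a weighted clean matrix

In this subsection we assume only $a<1$ and (C1). Let $\kappa:M\times M\to[0,n^{o(1)}]$ be deterministic. Let $\mathcal H$ be the operator on $L^2(\mu)$ with kernel $h(x,x')=\int\kappa(x,y)\kappa(x',y)\nu(dy)$. Define
$$\hat N_{ik}=\sqrt{\frac{\alpha_i\gamma_k}{nm}}\,\kappa(x_i,y_k),\qquad B_{ij}=\frac{\sqrt{\alpha_i\alpha_j}}n\,h(x_i,x_j).$$

**Lemma 6.** *We have $\|\hat N\hat N^\top-B\|\le n^{-\delta}$, and the ordered eigenvalues of $B$ and $\mathcal H$ differ by at most $n^{-\delta}$. If $\mathcal H\psi=\lambda\psi$, $\|\psi\|_2=1$ and $\|\psi\|_\infty\le n^{o(1)}$, then the vector $z_i=\sqrt{\alpha_i/n}\,\psi(x_i)$ satisfies $\|z\|=1+O(n^{-\delta})$ and $\|Bz-\lambda z\|\le n^{-\delta}$.*

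*Proof.* The averages $\frac1n\sum\alpha_i$ and $\frac1m\sum\gamma_k$ have mean one. By Lemma 3 and the last step of Lemma 4, both equal $1+O(n^{-\delta})$. By (A.4), $\sum(\alpha_i/n)^2+\sum(\gamma_k/m)^2\le n^{-\delta}$.

Condition on these weights. Hoeffding's inequality gives
$$\frac1m\sum_k\gamma_k\kappa(x_i,y_k)\kappa(x_j,y_k)=h(x_i,x_j)+O(n^{-\delta})$$
for all $i,j$, which proves the first claim. Applying it to the weighted averages of $\psi^2$ and $h(x_i,\cdot)\psi$ proves the claims about $z$; the single term $j=i$ is negligible.

For the eigenvalues we follow [RBD]. Write $\kappa_x=\kappa(x,\cdot)\in L^2(\nu)$. The nonzero spectra of $B$ and $\mathcal H$ are those of $\sum_i\frac{\alpha_i}n\kappa_{x_i}\otimes\kappa_{x_i}$ and $\int\kappa_x\otimes\kappa_x\,\mu(dx)$. By Chebyshev's inequality, these operators differ by at most $n^{-\delta}$ in Hilbert–Schmidt norm. Apply Weyl's inequality. ∎

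The next lemma is the main comparison. It allows some degrees to be far above their means.

**Lemma 7.** *Let $\chi(z)=\min(1,z^{-s})$ with $s\in\{\frac12,1\}$. Let $X_{ik}=t_i\sqrt{P_{ik}Q_{ik}}\,\kappa(x_i,y_k)$, where the $t_i\ge0$ are arbitrary random variables. Suppose that*
$$t_i\le n^{o(1)}\chi(Q_{ik}),\qquad\frac1n\sum_i\alpha_i(t_i-1)^2\le n^{-\delta},\qquad\sum_kP_{ik}Q_{ik}\chi(Q_{ik})^2\le n^{-\delta}.$$
*Then $\|XX^\top-B\|\le n^{-\delta}$.*

*Proof.* Let $\varphi$ be either $\chi$ or $\chi_0=1_{[0,1]}$. Put $G^\varphi_{ik}=G_{ik}\varphi(Q_{ik})$, $N^\varphi_{ik}=\hat N_{ik}G^\varphi_{ik}$ and $F=N^\varphi-\hat N$. We first show that $\|F\|\le n^{-\delta}$.

Write $\mathbb E'$ for expectation given the landmarks and their noises. Under this conditioning the rows of $F$ are independent. By (C1), we can choose $t\in(0,1]$ with $(1+t)c^2<(\sqrt\beta-b)^2$. Then (A.1) and (A.4) give, for $k\ne l$,
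$$\mathbb E'\big[\alpha_iG_{ik}Q_{ik}^t(1+G_{il})\big]\le(\gamma_k/m)^t\,n^{c^2t(1+t)+o(1)}\le n^{-\delta}.\tag{B.2}$$

Since $0\le G_{ik}-G_{ik}^\varphi\le G_{ik}Q_{ik}^t$, both $\mathbb E'[\alpha_iG^\varphi_{ik}]$ and $\mathbb E'[\alpha_iG^\varphi_{ik}G^\varphi_{il}]$ equal $1+O(n^{-\delta})$. The clean points are independent of the noise, so
$$|(\mathbb E'F^\top F)_{kl}|\le n^{-\delta}\sqrt{\gamma_k\gamma_l}/m\qquad(k\ne l).$$
On the diagonal, use $z\varphi(z)^2\le z^t$ to obtain
$$(\mathbb E'F^\top F)_{kk}\le n^{o(1)}\big(\mathbb E'[\alpha_iG_{ik}Q_{ik}^t]+\gamma_k/m\big)\le n^{-\delta}.$$
Hence $\|\mathbb E'F^\top F\|\le n^{-\delta}$.

By the third hypothesis and (A.4), whp every row satisfies $\|F_i\|^2\le n^{-\delta}$. Apply (A.5) conditionally to the matrices $F_i^\top F_i\,1\{\|F_i\|^2\le n^{-\delta}\}$. This gives $\|F\|\le n^{-\delta}$.

By the first hypothesis, we have entrywise
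$$0\le X-\operatorname{diag}(t_i)N^{\chi_0}\le n^{o(1)}(N^\chi-N^{\chi_0}).$$
The operator norm is monotone on nonnegative matrices, so $\|X-\operatorname{diag}(t_i)\hat N\|\le n^{-\delta}$. By the second hypothesis, $\|\operatorname{diag}(t_i-1)\hat N\|_F\le n^{-\delta}$. Since $\|\hat N\|\le n^{o(1)}$, Lemma 6 completes the proof. ∎

### B.3. Finish the proof of Theorem 1

**Step 1: eigenvalues.** Take $\kappa(x,y)=K_\epsilon(x,y)/\sqrt{d_\epsilon(x)}$ and $t_i=\sqrt{d_\epsilon(x_i)/d_i}$. Then $X=N$ and $\mathcal H=d_\epsilon^{1/2}Td_\epsilon^{-1/2}$.

Lemma 4 and the inequality $d_i\ge Q_{ik}K_\epsilon(x_i,y_k)s_k$ give
$$d_i\ge n^{-o(1)}\max(1,Q_{ik}).\tag{B.3}$$
Therefore $A_{ii}=\sum_kN_{ik}^2\le n^{-\delta}$, by Lemma 5. Since $d_i'[1]=(1-A_{ii})d_i$, Lemma 4 yields
$$\frac1n\sum_i(1+\alpha_i)\big|d_i[g]-(d_\epsilon Tg)(x_i)\big|\le n^{-\delta}\tag{B.4}$$
for each deterministic $g$ with values in $[0,1]$.

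Now (B.3), (B.4) with $g=1$, and Lemma 5 verify the three hypotheses of Lemma 7 with $s=\frac12$. Hence
$$\|NN^\top-B\|\le n^{-\delta}.\tag{B.5}$$
With Lemma 6, this proves the claim about eigenvalues.

**Step 2: eigenvectors in the stationary norm.** Fix $j$ as in the definition and drop it from the notation. We have $\lambda\ge n^{-o(1)}$, so $\phi=T\phi/\lambda$ is bounded by $n^{o(1)}$.

Apply Lemma 6 with $\psi\propto d_\epsilon^{1/2}\phi$. By (B.5) and the spectral gap, the unit eigenvector $(\sqrt{\pi_i}f(i))_i$ is within $n^{-\delta}$ of $z$, after a choice of sign. By (B.4), the same is true of $(\sqrt{\pi_i}\phi(x_i))_i$. Thus $e_i=f(i)-\phi(x_i)$ satisfies $\|e\|_\pi\le n^{-\delta}$.

When $a>0$, the law $\pi$ is concentrated on atypical data points. The next two steps pass to the uniform law.

**Step 3: a maximum norm bound.** We claim that every vector $y$ satisfies
$$\|y\|_\infty\le n^{o(1)}\big(\|y\|_\pi+\|Ay-\tilde\lambda y\|_\infty\big).\tag{B.6}$$
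Let $\Pi=\operatorname{diag}(\pi)$, $\hat A=\Pi^{-1/2}B\Pi^{1/2}$ and $E=A-\hat A$. Since $\pi_i\ge n^{-o(1)}\alpha_i/n$, the Cauchy–Schwarz inequality gives $\|\hat Ay\|_\infty\le n^{o(1)}\|y\|_\pi$. In particular, $\|E\|_{\infty\to\infty}\le n^{o(1)}$. By (B.5) and (A.4), we also have $\|E^Jy\|_\infty\le n^{C-J\delta}\|y\|_\pi$. Iterating the identity
$$\tilde\lambda y=Ey+\hat Ay-(Ay-\tilde\lambda y)$$
a fixed number $J>C/\delta$ of times proves (B.6). Taking $y=f$ shows that $\|e\|_\infty\le n^{o(1)}$.

**Step 4: the uniform law.** We have $\tilde\lambda e=Ae+(A\phi-\tilde\lambda\phi)$. By (B.3) and (B.4), the last term has mean absolute value at most $n^{-\delta}$. For the first term, (B.3) gives
$$\frac1n\sum_i|(Ae)_i|\le\frac{n^{o(1)}}n\sum_j\alpha_j\bar d_j|e_j|+\|e\|_\infty\max_jA_{jj}.$$
By Lemma 4 and Step 3, replacing $\bar d_j$ by $1$ costs at most $n^{-\delta}$. The remaining sum is at most $n^{o(1)}\|e\|_\pi$. Hence $\frac1n\sum|e_i|\le n^{-\delta}$, and Step 3 gives $\frac1n\sum e_i^2\le n^{-\delta}$. ∎

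## Appendix C. Proof of Theorem 2 – shattering

It suffices to find $n^\delta$ data points, or $n^\delta$ landmarks, whose return probabilities are at least $1-n^{-\delta}$. To see this, keep $n^{\delta/2}$ of them. The corresponding principal submatrix of $I-NN^\top$ or $I-N^\top N$ is positive semidefinite, with trace at most $n^{-\delta/2}$. Interlacing then gives shattering.

By Lemma 2 and (A.2), the walk from $i$ takes the path $i\to l\to j$ with probability proportional to
$$n^{2au_j+2bv_l+2c(w_{jl}+w_{il})+o(1)}.\tag{C.1}$$

### C.1. Exceptional pairs with typical surroundings

Let $F_1=\Lambda_1(\rho_1)$ and $F_3=\Lambda_\beta(\rho_3)$. Let $F_2$ be the maximum of
$$2au+2bv+2c(w+w')+1+\beta-u^2-v^2-w^2-w'^2$$
subject to
$$u^2\le1,\qquad v^2+w'^2\le\beta,\qquad u^2+v^2+w^2+w'^2\le1+\beta.\tag{C.2}$$
Call a pair $(i,k)$ *$\omega$-typical* if
$$\sum_{j\ne i}n^{2au_j+2cw_{jk}}\le n^{F_1+\omega},\qquad \sum_{l\ne k}n^{2bv_l+4cw_{il}}\le n^{F_3+\omega},$$
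$$\sum_{j\ne i,\ l\ne k}n^{2au_j+2bv_l+2c(w_{jl}+w_{il})}\le n^{F_2+\omega}.$$

**Lemma 8.** *For each $\omega>0$ there is $\delta(\omega)>0$ with the following property. For every fixed closed box $\mathcal B$ with nonempty interior and all large $n$, conditionally on $(u_i,v_k,w_{ik})\in\mathcal B$, the pair $(i,k)$ is $\omega$-typical with probability at least $1-n^{-\delta(\omega)}$.*

*Proof.* None of the sums involves the three conditioned levels. The rate in (A.3) is additive over coordinates, so its upper bound remains valid for the other levels after conditioning.

Consider the double sum, and relax each constraint in (C.2) by $\omega'>0$. Three union bounds show that, with conditional probability at least $1-n^{-\omega'+o(1)}$, every $(u_j,v_l,w_{jl},w_{il})$ satisfies the relaxed constraints. Cover the relaxed region by small boxes and apply (A.3). If $\omega'$ is small, the terms in that region have total conditional expectation at most $n^{F_2+\omega/2}$. Apply Markov's inequality.

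The two single sums are treated in the same way, with the constraints $u_j^2+w_{jk}^2\le1$ and $v_l^2+w_{il}^2\le\beta$ respectively. ∎

**Lemma 9.** *Let $(u,v,w)\in\mathcal R$ and $0<\omega<1$. Whp there are $n^\delta$ indices $i$, and disjoint nonempty landmark sets $\mathcal K_i$ with $|\mathcal K_i|\ge n^{\beta-v^2-w^2-\omega}$, such that each pair $(i,k)$ with $k\in\mathcal K_i$ is $\omega$-typical and has levels within $\omega$ of $(u,v,w)$. They can be chosen using the levels alone.*

*Proof.* Choose a closed box $\mathcal B$ inside the interior of $\mathcal R$ and within $\omega/20$ of $(u,v,w)$. Let $z=(u_*,v_*,w_*)$ be its point of least norm. Choose
$$0<\tau<\min\big\{\omega/4,\ \delta(\omega),\ 1-u_*^2,\ \beta-v_*^2,\ (1+\beta-|z|^2)/2\big\}.$$
Form $n^\tau$ disjoint blocks, each with $n^{1-\tau}$ data points and $n^{\beta-\tau}$ landmarks. Let $X$ count the pairs in one block whose levels lie in $\mathcal B$. By (A.3), $\mathbb EX=n^{1+\beta-2\tau-|z|^2+o(1)}$.

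Two pairs are disjoint, share only a data point, share only a landmark, or coincide. Applying (A.3) to these four cases gives
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le n^{o(1)}\Big(1+n^{u_*^2-1+\tau}+n^{v_*^2-\beta+\tau}+\frac1{\mathbb EX}\Big)=n^{o(1)}.$$
By the Paley–Zygmund inequality, $X\ge\mathbb EX/2$ with probability at least $n^{-o(1)}$. The blocks are independent, so whp this happens in at least $n^{\tau/2}$ blocks.

By Lemma 8, the expected number of counted pairs that are not $\omega$-typical, in all blocks together, is at most $n^{\tau-\delta(\omega)}\mathbb EX=o(\mathbb EX)$. So whp each successful block has at least $\mathbb EX/4$ typical counted pairs.

Whp at most $n^{1-u_*^2+\tau}$ data points have $u_i$ in the first side of $\mathcal B$. Each successful block therefore has a data point lying in at least $n^{\beta-v_*^2-w_*^2-3\tau+o(1)}\ge n^{\beta-v^2-w^2-\omega}$ of these pairs. ∎

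For such a point $i$, compare two weights in (C.1). The returning paths through $\mathcal K_i$ are bounded below by Lemma 9, and the paths with $j\ne i$ are bounded above by typicality. Taking $\omega$ small, we conclude that Roseland is shattered if some $(u,v,w)\in\mathcal R$ satisfies
$$2au+2bv+4cw+(\beta-v^2-w^2)_+>\max\{F_2,\ F_1+2bv+2cw\}.\tag{C.3}$$

If $v^2+w^2\le\beta$, the maximum on the right equals $F_2$, as one sees by testing (C.2) with the maximizer for $F_1$. Take $u=1$ and optimize over this disc. It follows that Roseland is shattered if
$$2a+F_3>F_2.\tag{C.4}$$

### C.2. The case $\rho_1<1$

Here $F_1=1+\rho_1^2$. Dropping the first and third constraints of (C.2) gives
$$F_2\le F_1+\Lambda_\beta(\rho_2)\le1+\beta+\rho_1^2+\rho_2^2.\tag{C.5}$$
If (C2) is strictly reversed, then (C.4) follows from the identity (B.1). If (C3) is strictly reversed, then a point with $\ell_1>0$ and $\ell_1+\ell_2>0$ satisfies (C.3).

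It remains to consider $b+c>\sqrt\beta$, and we may assume that (C.4) fails. We first check that
$$\Delta:=2b\sqrt\beta+2c^2-\Lambda_\beta(\rho_2)>0 .$$
If $\rho_2\le\sqrt\beta$, then $\Delta=c^2-(\sqrt\beta-b)^2>0$. Otherwise, $\Delta=2c^2\big(1-\sqrt\beta/(\rho_2+b)\big)>0$.

Consider a landmark with $v_k\in[\sqrt\beta-\omega,\sqrt\beta]$. Call $i$ *good* for $k$ if $w_{ik}\ge c-\omega$ and $(i,k)$ is $\omega$-typical. By Lemma 4,
$$\sum_jn^{2au_j+2cw_{jk}}\ge n^{F_1-o(1)}.\tag{C.6}$$
So the paths from a good $i$ through $k$ have total weight at least $n^{F_1+2b\sqrt\beta+2c^2-O(\omega)}$. The other paths from $i$ have weight at most $n^{\max(F_2,\,2a+F_3)+2\omega}=n^{F_2+2\omega}$. By (C.5), a good $i$ moves to $k$ with probability at least $1-n^{-\Delta+O(\omega)}$. Fix $\omega$ so that this exponent is negative.

By (C.6), the probability of moving from $k$ to a point that is not good is at most $n^{o(1)}Y_k$, where
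$$Y_k=\sum_in^{2au_i+2cw_{ik}-F_1}\,1\{i\text{ is not good},\ |u_i|\le2,\ |w_{ik}|\le2\}.$$
Condition on $v_k\in[\sqrt\beta-\omega,\sqrt\beta]$, and cover $[-2,2]^2$ by squares of side $\omega'$. By (A.3), the terms with $(u_i,w_{ik})$ in the square at $(u,w)$ have total expectation at most $n^{-(u-a)^2-(w-c)^2+O(\omega')}$. Restricting to atypical pairs gains a factor $n^{-\delta(\omega)}$, by Lemma 8. The conditional expectation of $Y_k$ is therefore at most
$$n^{O(\omega')}\big(n^{-\omega^2}+n^{-\delta(\omega)}\big)\le n^{-\delta}$$
for small $\omega'$.

The number of landmarks under consideration is binomial, with polynomially large mean. By Markov's inequality, whp at least half of them have $Y_k\le n^{-\delta/2}$. These landmarks have the required return probability.

### C.3. The case $\rho_1\ge1$

We show that Roseland is always shattered in this case. Here $F_1=2\rho_1$. Let $(u,v,w,w')$ be a maximizer for $F_2$ with nonnegative coordinates.

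Suppose first that the last constraint of (C.2) is slack. By concavity it can be dropped, so $u=\min(a,1)$ and $w=c$. Then $u^2+w^2\ge1$, and slackness forces $v^2+w'^2<\beta$. Hence $(v,w')=(b,c)$ and $c<1$. It follows that
$$F_2=2a+(1-a)_+^2+\beta+b^2+2c^2,\qquad F_3\ge\beta+b^2+3c^2 .$$
Since $a\ge\sqrt{1-c^2}>1-c$, inequality (C.4) holds.

Suppose next that the last constraint is tight. Then $u^2+w^2\ge1$. Compare $(u,w)$ with the point of the same length whose first coordinate is $a/\rho_1$. Maximality gives $au+cw\ge\rho_1$.

We also have $w'>0$. Otherwise $v$ or $w$ is positive. A small rotation of $(v,w')$ if $v>0$, or of $(w,w')$ if $v=0$, would preserve (C.2) and increase the objective, because $c>0$.

Put $\hat w=\sqrt{w^2+w'^2}$. Then $(u,v,\hat w)\in\mathcal R$, and
$$2au+2c\hat w>F_1,\qquad 2au+2bv+4c\hat w>2au+2bv+2c(w+w')=F_2 .$$
These inequalities imply (C.3). ∎

## Appendix D. Proof of Theorem 3 – balancing

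Diagonal scaling absorbs $\alpha_i$ and $\gamma_k$, so we may take $U_i=V_k=0$ and $a=b=0$. Let $\kappa$ be the kernel of Section 3.4. Each of its two scaling functions varies by a factor at most $1/\min K_\epsilon$, so $n^{-o(1)}\le\kappa\le n^{o(1)}$.

Put $H_{ik}=\kappa(x_i,y_k)G_{ik}$ and $r_i=\frac1m\sum_kH_{ik}$. For $\psi\in\mathbb R^m$, let $\Omega^\psi$ be the row normalization of $(H_{ik}e^{\psi_k})$, and put $\mathbf c(\psi)=\frac mn(\Omega^\psi)^\top\mathbf 1$. We first analyze $\Omega^0$, and then correct its column sums.

**Step 1: the spectrum.** As in Lemma 4, $r_i\ge1-n^{-\delta}$ and $\frac1n\sum|r_i-1|\le n^{-\delta}$. Also $r_i\ge n^{-o(1)}Q_{ik}$. For $\chi(z)=\min(1,1/z)$,
$$\sum_kP_{ik}Q_{ik}\chi(Q_{ik})^2\le\frac mn\sum_k\min(Q_{ik},1)\le n^{\beta-1+o(1)}.$$
The last step is Chernoff's bound given $\xi_i$, since the terms lie in $[0,1]$ and their sum has mean at most $2$.

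Thus Lemma 7 applies with $s=1$ and $t_i=1/r_i$, and gives
$$\big\|\tfrac mn\Omega^0(\Omega^0)^\top-B\big\|\le n^{-\delta}.\tag{D.1}$$

**Step 2: the column sums.** Given the landmarks, $\mathbf c_k(0)$ is a sum of i.i.d. terms $H_{ik}/(nr_i)\in[0,m/n]$. By Step 1 it is at most $(1+n^{-\delta})\frac1n\sum_i\min(H_{ik},m)$. Since $\beta<1$, Chernoff's bound gives $\mathbf c_k(0)\le1+n^{-\delta}$.

For the lower bound, fix $0<\tau<\beta-c^2$ and let $H'_{ik}=H_{ik}1\{H_{ik}\le mn^{-\tau}\}$. The moment of order $1+t$ in (A.1), with $t$ small, gives $\mathbb E'H'_{ik}=1+O(n^{-\delta})$. Since $1/r\ge2-r$,
$$\mathbb E'\frac{H_{ik}}{r_i}\ge(2-n^{-\tau})\,\mathbb E'H'_{ik}-\frac1m\sum_{l\ne k}\mathbb E'[H_{ik}H_{il}].$$
By (A.1), $\mathbb E'[H_{ik}H_{il}]=(1+O(n^{-\delta}))\int\kappa(x,y_k)\kappa(x,y_l)\mu(dx)$. By Hoeffding's inequality, its average over $l$ is $1+O(n^{-\delta})$. So the conditional mean of $\mathbf c_k(0)$ is at least $1-n^{-\delta}$. Chernoff's lower bound now yields
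$$\|\mathbf c(0)-\mathbf 1\|_\infty\le n^{-\delta}.\tag{D.2}$$

**Step 3: exact balancing.** The Jacobian of $\mathbf c$ is $\operatorname{diag}(\mathbf c)(I-\Gamma_\psi)$, where
$$\Gamma_\psi=\operatorname{diag}(\mathbf c)^{-1}\tfrac mn(\Omega^\psi)^\top\Omega^\psi .$$
This Markov matrix is reversible with respect to $\mathbf c/m$ and has nonnegative spectrum.

At $\psi=0$ its spectral gap is at least $n^{-o(1)}$, by (D.1), (D.2), Lemma 6 and Doeblin's bound for $\mathcal H$. For $\|\psi\|_\infty\le1$, its conductances and stationary masses change by bounded factors. The gap therefore stays above some $g=n^{-o(1)}$. For vectors $z$ of stationary mean zero,
$$\sum_{j\ge0}\|\Gamma_\psi^jz\|_\infty\le\sum_{j\ge0}\min\{1,C\sqrt m\,e^{-gj}\}\,\|z\|_\infty\le n^{o(1)}\|z\|_\infty .$$

The entries of $\mathbf 1-\mathbf c(0)$ sum to zero. Starting from $\psi=0$, solve
$$\dot\psi=\sum_{j\ge0}\Gamma_\psi^j\operatorname{diag}(\mathbf c(\psi))^{-1}(\mathbf 1-\mathbf c(0)).$$
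The speed is at most $n^{-\delta}$ while $\|\psi\|_\infty\le1$, so the solution exists up to time $1$. Along it, $\mathbf c(\psi)$ has constant velocity $\mathbf 1-\mathbf c(0)$. At time $1$ we have $\mathbf c(\psi)=\mathbf 1$ and $\|\psi\|_\infty\le n^{-\delta}$.

Hence $\Omega_{ik}=(1+O(n^{-\delta}))\Omega^0_{ik}$, and (D.1) holds for $\Omega$. Lemma 6 gives the eigenvalues. It also gives the eigenvectors in the uniform norm $(\frac1n\sum_i|\cdot|^2)^{1/2}$, since $\alpha_i=1$. ∎

## Appendix E. Proofs of the corollaries

### E.1. Proof of Corollary 1

For $a=b=0$ we have $\ell_2\ge\ell_1$, and
$$\max_{\mathcal R}\ell_1=\beta-(\sqrt{1+\beta}-c)^2,\qquad\max_{\mathcal R}\ell_2=1-(\sqrt{1+\beta}-c)^2 .$$
Condition (C1) reads $c<\sqrt\beta$. For $c\le\sqrt\beta$, condition (C3) holds if $c<\sqrt{1+\beta}-\sqrt\beta$ and is strictly reversed if $c$ is larger. The first bound increases with $\beta$, the second decreases, and they meet at $\beta=1/3$. Condition (C2) is automatic for $c\le1/\sqrt3$. This proves part 1.

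Let $c<c_*$. Then $\max P_{ik}\le n^{-\delta}$. Apply Bernstein's inequality, given landmark $k$, to the terms of $s_k[g]$ truncated at this level. Together with Lemma 4, this gives
$$s_k[g]=Sg(y_k)+O(n^{-\delta})\quad\text{for all }k.\tag{E.1}$$

If $c<c_\infty$, then also $\max Q_{ik}\le n^{-\delta}$. The same argument gives $d_i[g]=(d_\epsilon Tg)(x_i)+O(n^{-\delta})$ for all $i$. Hence $\|A\phi-\tilde\lambda\phi\|_\infty\le n^{-\delta}$, and (B.6) gives $\|e\|_\infty\le n^{-\delta}$.

If $c_\infty<c<c_*$, apply Lemma 9 at $(0,0,\sqrt{1+\beta})$, where $\ell_2>0$. For small $\omega$ it provides $n^\delta$ disjoint pairs $(i,k)$ such that the walk from $i$ moves to $k$ with probability $1-O(n^{-\delta})$. Indeed, typicality, (C.5) and (C.6) control the paths with $l\ne k$ and $j\ne i$, while $A_{ii}\le n^{-\delta}$ controls those with $j=i$.

For these pairs, (E.1) and $Af=\tilde\lambda f$ give
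$$\Big|\lambda\phi(x_i)-\frac{S\phi(y_k)}{S1(y_k)}\Big|\le2\|e\|_\infty+n^{-\delta}.$$
The pairs were selected independently of the clean points. By Hoeffding's inequality, the mean square of the left side over these pairs is at least $\lambda^2\operatorname{Var}_\mu\phi-n^{-\delta}$. This proves part 2. ∎

### E.2. Proof of Corollary 2

Here $(a,b,c)=\theta(1,2,\sqrt2)$. The case $\theta=0$ is immediate from Theorem 1, so let $t=\theta^2>0$. Condition (C1) reads $t<\beta/(2+\sqrt2)^2$. By Theorem 2, we may assume that it is not strictly reversed. Then $\theta<1/3$, so (C2) holds.

If $\beta\le2/3$, a point with $\ell_1\ge0$ has squared norm at least $(1+3t)^2/(12t)>1.9>1+\beta$. So (C3) holds.

Let $\beta>2/3$, and put $e_1=(1,0,\sqrt2)$ and $e_2=(0,2,\sqrt2)$. The point of least norm on the line $\ell_1=\ell_2=0$ is
$$z=k_1e_1+k_2e_2,\qquad k_1=\frac{6-2\beta+6t}{28\theta},\quad k_2=\frac{3\beta-2+12t}{28\theta}.$$
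Since $0<k_2<k_1$, it is a positive combination of the gradients of $\ell_1$ and $\ell_1+\ell_2$. It therefore has least norm in the whole wedge $\{\ell_1\ge0,\ \ell_1+\ell_2\ge0\}$. Direct computation gives
$$56t\,(|z|^2-1-\beta)=p(t,\beta):=90t^2-(44+32\beta)t+6-4\beta+3\beta^2 .$$

If $p>0$, the wedge misses $\mathcal R$, so (C3) holds. If $p<0$, the first two coordinates of $z$ have squares at most $|z|^2/3<\beta$. Thus $z$ is interior to $\mathcal R$, and increasing its last coordinate shows that (C3) is strictly reversed.

In our range $p$ decreases in $t$, and its smaller root is the second expression in the corollary. This root exceeds $1/16$, because $p(1/16,\beta)>3(1-\beta)^2$. Hence $\partial_\beta p=6\beta-4-32t<0$ at the root, so the root decreases in $\beta$. Comparing endpoint values shows that it crosses $\beta/(2+\sqrt2)^2$ exactly once in $[2/3,1]$. ∎

### E.3. Proof of Corollary 3

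Here $(a,b,c)=(\theta,0,0)$, and Theorem 1 applies if $\theta<1$.

Let $\theta>1$. Then (2) forces $q\ge n^\delta$. Cramér's moderate deviation theorem [P, Chapter VIII] states that a standardized sum of $q$ i.i.d. variables with exponential moments has tail asymptotic to the Gaussian tail, uniformly up to $o(q^{1/6})$ standard deviations. It applies to $U_i$ on $[0,CL]$.

Choose $B_n$ with $n\mathbb P(e^{U_i}>B_n)=1$. The Gaussian tail gives $B_n=n^{2\theta+o(1)}$ and
$$n\mathbb P(e^{U_i}>B_nx)\to x^{-1/\theta}\qquad(x>0).$$
By log-concavity of that tail, the left side is at most $2x^{-1/\theta-o(1)}$ for $B_n^{-1}\le x\le1$. Since $1/\theta<1$, integration shows that $\sum_ie^{U_i}/B_n$ is tight.

Fix a large $J$. With probability at least $J^{-1/\theta}/2-o(1)$, one weight $e^{U_i}$ exceeds $JB_n$ and the others sum to at most $\sqrt J\,B_n$. Since $\epsilon$ is fixed and $G_{ik}=1$, every row of $A$ then gives mass at least $1-C/\sqrt J$ to that one data point. Doeblin's bound yields $\tilde\lambda_2\le C/\sqrt J$. The clean eigenvalue $\lambda_2$ is fixed and positive, because the Gaussian kernel is strictly positive definite. Taking $J$ large completes the proof. ∎
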